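\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Beta}{\operatorname{Beta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{\tilde\pi}
\newcommand{\hY}{\hat Y}

\title{A Random Search Direction Selects the Worst Case\\ in Strictly Convex Quadratic Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

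\begin{document}
\maketitle

\begin{abstract}
This paper determines the long-run effect of adding one Gaussian direction to the search space of several exact minimization methods for quadratics. The extra direction can only improve the step in which it is used. Nevertheless, in high dimension it drives steepest descent, and conjugate gradients restarted every $s$ steps, to the worst-case rate for the given matrix, from every nondegenerate starting point. This holds for any matrix of bounded condition number whose eigenvalues do not concentrate at $s$ or fewer points. The random direction can also remove the acceleration of conjugate gradients. On a rank-one update of the identity with condition number $\kappa$, where conjugate gradients terminates in two steps, the contraction factor tends to $\frac14(\sqrt{\kappa^2+8\kappa}-\kappa-2)^2\approx1-8/\kappa$ as the dimension grows. Already in dimension $\kappa$, halving the error can take order $\kappa$ iterations.
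\end{abstract}

\section{Introduction}

This work concerns the use of random search directions for the problem
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x)=\tfrac12x^TAx-x^Tb,
\end{equation}
where $A$ is symmetric positive definite.

MacDonald, Murray and Tappenden \cite{MMT} study a flexible scheme in which each step is an exact minimization over several user-chosen directions. They prove that, if the gradient is among the directions, then the classical bound for Steepest Descent (SD) holds. Two of their prototype algorithms add a fresh random vector to the search space at every iteration. One adds it to the gradient, and the other to the gradient and the previous step, which are the directions of Conjugate Gradients (CG). Their bound is the same with or without the random vector, so it leaves a basic question open: \emph{at what rate do these methods actually converge?}

Without the random vector much is known. The gradients of SD settle into a zig-zag, with a rate that depends on the starting point \cite{Akaike,NSZ}. Forsythe's $s$-gradient method, which is CG restarted every $s$ steps, also has a continuum of two-cycles with different rates \cite{Forsythe,PWZ,FLT}. Colbrook, Stepaniants and Townsend \cite{CST} recently showed that its gradient directions approach a single two-cycle for $s=2,3$ (unless the method terminates), but need not do so for $s\ge4$. One might expect a random direction to break these cycles, or else to have no effect when $n$ is large.

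CG is known to be sensitive to changes in its directions. With an arbitrary first direction it either terminates or converges only linearly \cite{CW,Powell}, and a preconditioner chosen adversarially at each step can slow it to the rate of SD \cite{KL}. Kuruzov, Dorofeev and Gasnikov \cite{KDG} prove that several subspace methods are not accelerated, but their hard functions are not quadratic. The analyses of line searches along random vectors \cite{SMG}, and of Krylov spaces enlarged by a random vector \cite{CD}, give upper bounds on the error. These works do not address the question above.

The goal of this work is to answer it, and the main finding is that the random direction \emph{selects} slow behaviour. For every $s$, it steers Forsythe's method to the slowest of its cycles (Theorem~\ref{thm:main}). In particular, the bound of \cite{MMT} becomes the true rate of gradient descent with a random direction. For a rank-one update of the identity, the rate of that method is found exactly in every dimension (Theorem~\ref{thm:beta}). On the same matrices, CG with a random direction is ultimately only about twice as fast as the worst case of SD (Theorem~\ref{thm:mom}), and it can be slow from the first iteration (Theorem~\ref{thm:finite}).

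The proofs use Forsythe's monotone quantity \cite{Forsythe} and the occupation measure approach to stochastic averaging \cite{Kurtz}. The new ingredients are Lemmas~\ref{lem:key} and~\ref{lem:drift}, which give the sign of the averaged effect of the random direction.

\subsection{Notation and Preliminaries}

Let $g_k=Ax_k-b$ and $F_k=g_k^TA^{-1}g_k=2(f(x_k)-f^*)$. Vector norms are Euclidean. The vectors $r_0,r_1,\dots$ are independent $N(0,I)$, and $\E_k$, $\Prob_k$ are conditional on $r_0,\dots,r_{k-1}$. The scheme of \cite{MMT} is used with $\ell=0$ and with no relaxation or preconditioning, so that
\begin{equation}\label{scheme}
x_{k+1}=\arg\min\{f(x):x\in x_k+\col(W_k)\}.
\end{equation}
The minimizer is characterized by $g_{k+1}\perp\col(W_k)$.

\begin{definition}
\emph{Forsythe's method with a random direction} takes $W_k=[g_k,Ag_k,\dots,A^{s-1}g_k,r_k]$. The case $s=1$ is called GD--RD, as in \cite{MMT}. The momentum method with a random direction, called CG--RD here, takes $W_0=[g_0,r_0]$ and $W_k=[g_k,\,x_k-x_{k-1},\,r_k]$ for $k\ge1$.
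\end{definition}

For $A$ with eigenvalues $\lambda_i$, define
\[
c_s(A)=\min_{\deg p\le s,\ p(0)=1}\ \max_i\,p(\lambda_i)^2 .
\]
Forsythe's method satisfies $F_{k+1}\le c_s(A)F_k$, with or without the random direction, because each gradient $p(A)g_k$ is available to it. Without the random direction, $c_s(A)$ is the exact worst case over starting points \cite{Greenbaum}.

\subsection{Paper outline}

Section~\ref{sec:forsythe} treats Forsythe's methods, including GD--RD, on general matrices. Section~\ref{sec:rankone} gives explicit rates for GD--RD and CG--RD on rank-one updates of the identity. Section~\ref{sec:conc} discusses the scope of the results.

\section{Forsythe's methods with a random direction}\label{sec:forsythe}

Fix $s\ge1$, $\kappa>1$ and $\delta>0$. The following assumption is in force throughout this section.

\begin{assumption}\label{ass}
\begin{itemize}
\item[(i)] The eigenvalues of $A$ lie in $[1,\kappa]$.
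\item[(ii)] Every monic polynomial $p$ of degree $s$ satisfies $\frac1n\tr p(A)^2\ge\delta$.
\item[(iii)] The vector $g_0$ has a nonzero component in at least $s+1$ eigenspaces.
\end{itemize}
\end{assumption}

Condition (ii) says that the eigenvalues do not concentrate at $s$ or fewer points. It allows gaps, multiple eigenvalues and isolated outliers. If (iii) fails, then the first step solves \eqref{prob}. Below, $n$ is large, and constants do not depend on $n$, $A$, $x_0$ or $k$.

\subsection{The iteration on spectral measures}

Let $\cP$ be the compact space of probability measures on $[1,\kappa]$, with the weak topology. Define
\[
H(\mu)=\min\Big\{\int p^2\,d\mu:\ p\text{ monic of degree }s\Big\},\qquad \cP_+=\{H>0\}.
\]
Only polynomials with all zeros in $[1,\kappa]$ need be considered, so $H$ is continuous. The set $\cP_+$ consists of the measures with more than $s$ support points. For $\mu\in\cP_+$ the minimizer $\pi_\mu$ is the monic orthogonal polynomial of degree $s$, and
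\[
T\mu:=\pi_\mu^2\,\mu/H(\mu).
\]
Write $H=H(\mu)$ and $\pi=\pi_\mu$. Every monic $p$ of degree $s$ has $\int\pi p\,d\mu=H$, so $H(T\mu)\ge H$ by the Cauchy--Schwarz inequality. With $\tp=\pi_{T\mu}$, expanding the square gives
\begin{equation}\label{incr}
H(T\mu)-H(\mu)=\frac1H\int(\pi\tp-H)^2\,d\mu .
\end{equation}
Let $\cC=\{\mu\in\cP_+:H(T\mu)=H(\mu)\}$. If $\mu\in\cC$, then $\pi\tp=H$ on the support of $\mu$, so $T^2\mu=\mu$. Thus $\cC$ is the set of two-cycles. These facts are classical; see \cite{Forsythe,PWZ,CST}.

On each compact set $\{H\ge h_1\}$ with $h_1>0$, the moment matrix of order $s+1$ is uniformly positive definite. Hence $\pi_\mu$ and each $H(T^j\mu)$ are smooth functions of finitely many moments there, with bounded derivatives. The first lemma measures how a two-cycle responds when a little mass is added at a point $t$.

\begin{lemma}\label{lem:key}
For $\mu\in\cC$ and $t\in[1,\kappa]$, let
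\[
D_j(\mu,t)=\frac{d}{d\tau}\Big|_{\tau=0+}H\big(T^{2j}((1-\tau)\mu+\tau\delta_t)\big).
\]
Then $D_j(\mu,t)=\pi(t)^2-H$ if $j=0$ or if $t$ is in the support of $\mu$. Moreover, for all $t$ and all $j\ge1$,
\begin{equation}\label{key}
D_j(\mu,t)+D_j(T\mu,t)\ge(\pi(t)-\tp(t))^2-H/j .
\end{equation}
\end{lemma}

\begin{proof}
The formula for $D_0$ holds because $\pi$ is the minimizer in the definition of $H$. Put $\mu_\tau=(1-\tau)\mu+\tau\delta_t$ and $\theta=\pi(t)\tp(t)/H$, and apply \eqref{incr} to $T^i\mu_\tau$. The polynomial being squared is $\pi\tp-H+O(\tau)$, so the support of $\mu$ contributes $O(\tau^2)$. To first order, the added atom has mass $\tau\theta^{2l}$ if $i=2l$, and mass $\tau\theta^{2l}\pi(t)^2/H$ if $i=2l+1$. Summing over $i<2j$ gives
\[
D_j(\mu,t)=\pi(t)^2-H+(1-\theta)^2\big(H+\pi(t)^2\big)G,\qquad G=\sum_{l<j}\theta^{2l}.
\]
On the support $\theta=1$, which proves the first claim.

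Let $d=(\pi(t)-\tp(t))^2$, so that $\pi(t)^2+\tp(t)^2=d+2\theta H$. Since $(1-\theta^2)G=1-\theta^{2j}$,
\[
D_j(\mu,t)+D_j(T\mu,t)=d+d(1-\theta)^2G-2H(1-\theta)\theta^{2j}.
\]
If $\theta\ge0$, then $2(1-\theta)\theta^{2j}\le1/j$. If $\theta<0$, then $d\ge4H|\theta|$, $1-\theta\ge|\theta|$ and $G\ge\theta^{2j-2}$, so the second term outweighs the third. This proves \eqref{key}.
\end{proof}

In words, mass added anywhere, in both phases of a two-cycle, ultimately raises $H$ if the two polynomials of the cycle differ at that point.

\subsection{The effect of the random direction on one step}

Let $q_k=(-1)^{sk}g_k/\|g_k\|$, and let $\mu_k$ be its spectral measure, so that $\int p\,d\mu_k=q_k^Tp(A)q_k$. Put
\[
H_k=H(\mu_k),\qquad \pi_k=\pi_{\mu_k},\qquad y_k=\pi_k(A)q_k/\sqrt{H_k}.
\]
The unit vector $y_k$ has spectral measure $T\mu_k$. A step without the random direction would give the gradient $g'=\pi_k(A)g_k/\pi_k(0)$, and would multiply $F_k$ by $c(\mu_k)$, where
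\begin{equation}\label{cmu}
c(\mu)=\frac{\int t^{-1}\pi_\mu^2\,d\mu}{\pi_\mu(0)^2\int t^{-1}d\mu}\in\big[\kappa^{-2s-1}H(\mu),\,1\big].
\end{equation}

Let $Z=[g_k,\dots,A^{s-1}g_k]$, $\cK=\col(Z)$ and $B=A-AZ(Z^TAZ)^{-1}Z^TA$. Then $\ker B=\cK$ and $y_k\perp\cK$. By interlacing, the $n-s$ nonzero eigenvalues of $B$ lie in $[1,\kappa]$. The full step adds an exact line search along $A^{-1}Br_k$, which is the part of $r_k$ that is conjugate to $\cK$. Therefore
\begin{equation}\label{xi}
q_{k+1}=\frac{y_k+\xi_k}{\|y_k+\xi_k\|},\qquad \xi_k=-\frac{r_k^Ty_k}{r_k^TBr_k}\,Br_k .
\end{equation}
The index $k$ on $q,y,r,\xi$ is dropped when only one step is involved.

Define the measure $N_A=\sum_i\lambda_i^2\delta_{\lambda_i}/\tr A$. Its mass is at most $\kappa$, and Assumption~\ref{ass} gives
\begin{equation}\label{N}
\int p^2\,dN_A\ge\delta/\kappa\quad\text{for monic $p$ of degree $s$}.
\end{equation}
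Finally, let $\pi_\mu^\perp$ be $\pi_\mu$ minus its projection in $L^2(t\,d\mu)$ onto the polynomials of degree less than $s$, and set
\[
\Gamma(\mu,p)=H(\mu)^{-1}\int t\,p\,\pi_\mu\,\pi_\mu^\perp\,d\mu .
\]
Then $\Gamma(\mu_k,p)=y^Tp(A)By$. The function $\Gamma$ is continuous for $\mu\in\cP_+$, and $|\Gamma|\le\kappa\max_{[1,\kappa]}|p|$.

\begin{lemma}\label{lem:step}
Suppose that $H_k>0$. The following hold conditionally on the past.
\begin{enumerate}
\item $\|\xi\|\le\sqrt\kappa$. For each fixed $m$ and each unit vector $a$, the $L^m$ norm of $\|\xi\|$ is $O(n^{-1/2})$ and that of $a^T\xi$ is $O(n^{-1})$.
\item Let $p$ have bounded degree and coefficients, with $\int p\,dT\mu_k=0$. Then $X=\int p\,d\mu_{k+1}$ satisfies $\E_kX^2=O(n^{-2})$ and
\[
(\tr A)\,\E_kX=\int p\,dN_A-2\Gamma(\mu_k,p)+O(n^{-1/2}).
\]
\item $\E_k|\log(F_{k+1}/F_k)-\log c(\mu_k)|=O(n^{-1})$.
\end{enumerate}
\end{lemma}

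\begin{proof}
The form $r^TBr$ is at least the squared length of the projection of $r$ onto $\cK^\perp$. That is a $\chi^2_{n-s}$ variable, and it is at least $(r^Ty)^2$. Also $\|Br\|^2\le\kappa\,r^TBr$. H\"older's inequality now gives 1.

For 2, note that
\[
X=\frac{2y^Tp(A)\xi+\xi^Tp(A)\xi}{1+2y^T\xi+\|\xi\|^2},
\]
that $X$ is bounded, and that $\Prob_k(\|\xi\|>\frac12)=O(n^{-3})$. By 1, $\E_kX^2=O(n^{-2})$, and dropping the denominator changes $\E_kX$ by $O(n^{-2})$. Next, $\tr A/r^TBr=1+O(n^{-1/2})$ in each $L^m$. Replacing $r^TBr$ by $\tr A$ in \eqref{xi} therefore costs $O(n^{-3/2})$. It remains to use
\[
\E_k[(r^Ty)Br]=By,\qquad \E_k[(r^Ty)^2\,r^TBp(A)Br]=\tr(A^2p(A))+O(1),
\]
where the second formula uses that $A-B$ has rank $s$.

For 3, let $e=A^{-1}g'$, so that $Be=g'$. The line search multiplies the error by $\sin^2\alpha$, where $\alpha$ is the angle between $B^{1/2}r$ and $B^{1/2}e$. Now $-\log\sin^2\alpha\le\cot^2\alpha$. The latter is a squared Gaussian of variance at most $\kappa$, divided by a quadratic form that dominates a $\chi^2_{n-s-1}$ variable. Its mean is $O(n^{-1})$.
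\end{proof}

The map $T$ is singular at $H=0$. The next lemma shows that the iteration is pushed away from that set.

\begin{lemma}\label{lem:tight}
Almost surely $H_k>0$ for all $k$. Each $\E H_k^{-1/16}$ is finite, and $\limsup_k\E H_k^{-1/16}\le C_0$ for a constant $C_0$.
\end{lemma}

\begin{proof}
Suppose that $H_k>0$, and let $\sigma_k=y_k^Tq_{k+1}$. By \eqref{xi},
\[
\sigma_k=\frac{Q(r)}{r^TBr\,\|y+\xi\|},\qquad Q(r)=r^TBr-(r^Ty)(r^TBy).
\]
The form $Q$ has an eigenvalue at least 1, since $Q(r)\ge\|r\|^2$ for $r$ orthogonal to $\cK$ and $y$. Conditioning on the other eigen-coordinates of $r$ gives $\Prob_k(|Q|\le t)=O(\sqrt t)$. In particular $y+\xi\ne0$ almost surely. H\"older's inequality gives $\E_k|\sigma_k|^{-1/4}=O(n^{1/4})$. If $\|\xi\|\le\frac12$, then $\sigma_k\ge(1-\|\xi\|^2)^{1/2}$. Applying Cauchy--Schwarz on the opposite event, which has probability $O(n^{-3})$, yields
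\begin{equation}\label{sigma}
\E_k(1-\sigma_k)\le C/n,\qquad \E_k|\sigma_k|^{-1/8}\le1+C/n .
\end{equation}

Let $p$ be monic of degree $s$, with zeros in $[1,\kappa]$. Since $q_{k+1}\perp\cK$,
\begin{equation}\label{inner}
q_k^Tp(A)q_{k+1}=\sigma_k\sqrt{H_k}.
\end{equation}
The space $U=\operatorname{span}\{q,\dots,A^{2s}q\}$ contains $q$, $p(A)y$ and $p(A)(A-B)r$. So if $\Pi$ is the orthogonal projector onto $U^\perp$, then
\[
\Pi p(A)(y+\xi)=-\frac{r^Ty}{r^TBr}\,\Pi p(A)Ar .
\]
For each fixed $i$, the variance of $r^TA^ir$ is $O(n)$, and $\E_k\|(I-\Pi)A^ir\|^2=O(1)$. By Assumption~\ref{ass}(ii), with probability $1-o(1)$ one has $r^TBr\le2\kappa n$ and $\|\Pi p(A)Ar\|^2\ge n\delta/2$ for all such $p$ at once. Also $|r^Ty|\ge\frac12$ with probability above $0.6$. Combining this with \eqref{inner} and Pythagoras' theorem gives a constant $c_0>0$ and an event $\Omega$ such that
\begin{equation}\label{gain}
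H_{k+1}\ge\sigma_k^2\big(H_k+c_0n^{-1}\mathbf 1_\Omega\big),\qquad \Prob_k(\Omega)\ge\tfrac12 .
\end{equation}

Let $V_k=H_k^{-1/16}$. By \eqref{sigma}, \eqref{gain} and $|\sigma_k|\le1$,
\[
\E_kV_{k+1}\le V_k\Big[1+\frac Cn-\frac12\Big(1-\big(1+\tfrac{c_0}{nH_k}\big)^{-1/16}\Big)\Big].
\]
For large $n$, the bracket is at most $1-1/n$ whenever $H_k$ is below a suitable constant. Hence $\E_kV_{k+1}\le(1-1/n)V_k+C_0/n$ in all cases, and the result follows.
\end{proof}

\subsection{The long-run rate}

The main result can now be stated. Every summand in \eqref{main} is nonnegative, so the result says that nearly every step contracts by nearly the worst-case factor.

\begin{theorem}\label{thm:main}
For every $\eta>0$ there is an $n_0=n_0(s,\kappa,\delta,\eta)$ with the following property. If $n\ge n_0$ and Assumption~\ref{ass} holds, then Forsythe's method with a random direction satisfies
\begin{equation}\label{main}
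\limsup_{K\to\infty}\frac1K\sum_{k<K}\E\Big[\log c_s(A)-\log\frac{F_{k+1}}{F_k}\Big]\le\eta .
\end{equation}
\end{theorem}

\begin{proof}
Suppose that \eqref{main} fails for a sequence of problems with matrices $A_n$ and $n\to\infty$. By Lemma~\ref{lem:tight}, one can choose $K=K_n\ge n^2$ such that the average in \eqref{main} exceeds $\eta$ and $\int H^{-1/16}d\nu_n\le C_0+1$. Here $\nu_n$ is the law of $\mu_k$ at a uniformly random time $k<K$.

Pass to a subsequence along which $\nu_n\to\nu$ and $N_{A_n}\to N$ weakly, and the spectrum of $A_n$ tends to a compact set $\Sigma$ in the Hausdorff metric. The moment bound gives $\nu(\cP_+)=1$. Integrals of bounded functions that are continuous on $\cP_+$ therefore pass to the limit.

\medskip\noindent\emph{Step 1: $\nu$ is carried by two-cycles.}
By Lemma~\ref{lem:step}, each moment of $\mu_{k+1}$ is within $O(1/n)$ in $L^2$ of the same moment of $T\mu_k$. Since $K\to\infty$, the measure $\nu$ is $T$-invariant. As $H\circ T\ge H$, this forces $\nu(\cC)=1$.

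\medskip\noindent\emph{Step 2: the two polynomials of the cycle coincide.}
Fix $j\ge1$ and $0<h_0\le\delta/\kappa^2$. Let $h$ be smooth and nondecreasing, with $h=0$ near $0$ and $h=1$ on $[h_0,\infty)$. Define $\Psi(\mu)=h(H(\mu))H(T^{2j}\mu)$, with $\Psi=0$ off $\cP_+$. Then $\Psi\circ T\ge\Psi$ on $\cP_+$.

Let $\psi_\mu(t)$ be the derivative of $\Psi$ at $\mu$ in the direction $\delta_t-\mu$. This is a polynomial of bounded degree that depends continuously on $\mu\in\cP$, and $\int\psi_\mu\,d\mu=0$. Because of the cutoff $h$, the function $\Psi$ has bounded second derivatives with respect to finitely many moments. Taylor's theorem and Lemma~\ref{lem:step} give
\begin{align*}
(\tr A_n)\,\E_k[\Psi(\mu_{k+1})-\Psi(\mu_k)]
&\ge(\tr A_n)\,\E_k[\Psi(\mu_{k+1})-\Psi(T\mu_k)]\\
&=\int\psi_{T\mu_k}\,dN_{A_n}-2\Gamma(\mu_k,\psi_{T\mu_k})+O(n^{-1/2}).
\end{align*}
Take expectations and average over $k<K$. The left side telescopes to $O(n/K)$, so
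\begin{equation}\label{balance}
\int\Big[\int\psi_{T\mu}\,dN-2\Gamma(\mu,\psi_{T\mu})\Big]d\nu(\mu)\le0 .
\end{equation}

For $\mu\in\cC$ one has $\psi_\mu=h'(H)H\,D_0(\mu,\cdot)+h(H)D_j(\mu,\cdot)$. By Lemma~\ref{lem:key}, $\psi_{T\mu}$ is a multiple of $\tp^2-H$ on the common support of $\mu$ and $T\mu$. On that support
\[
(\tp^2-H)\pi=H(\tp-\pi),
\]
and the right side has degree less than $s$. Hence $\Gamma(\mu,\psi_{T\mu})=0$. Wherever $h'(H)\ne0$, \eqref{N} gives $\int D_0\,dN\ge\delta/\kappa-\kappa H\ge0$, so the term containing $h'$ can be dropped from \eqref{balance}. The invariance of $\nu$ and \eqref{key} now show that
\[
\int h(H)\int\big[(\pi-\tp)^2-H/j\big]\,dN\,d\nu\le0 .
\]
Let $j\to\infty$, and then $h_0\to0$. By \eqref{N}, $N$ has more than $s$ support points. Thus $\pi=\tp$ for $\nu$-almost every $\mu$. For such $\mu$, one has $\pi^2=H$ on the support and $T\mu=\mu$.

\medskip\noindent\emph{Step 3: $\pi^2\le H$ on all of $\Sigma$, for $\nu$-almost every $\mu$.}
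Suppose not. By separability there are $\lambda\in\Sigma$, $\gamma>1$ and $h_1>0$ such that $\nu(\mathcal O)>0$, where $\mathcal O$ is the open set of $\mu$ for which $H>h_1$ and $|\pi(\lambda)|>\gamma^2\sqrt H$ hold at both $\mu$ and $T\mu$. Take eigenvalues $\lambda^{(n)}\to\lambda$ of $A_n$, with unit eigenvectors $v$.

Let $L=\lceil\log^2n\rceil$. Call a time $k$ \emph{calm} if, for $k\le i<k+L$,
\[
\|\xi_i\|^2\le n^{-1/2}\qquad\text{and}\qquad\sqrt{H_{i+1}}\,\|y_{i+1}-q_i\|^2\le n^{-1/2}.
\]
Equation \eqref{inner} with $p=\pi_{i+1}$ gives
\[
\tfrac12\sqrt{H_{i+1}}\,\|y_{i+1}-q_i\|^2=\sqrt{H_{i+1}}-\sqrt{H_i}+(1-\sigma_i)\sqrt{H_i}.
\]
Sum over $i$, and use \eqref{sigma}, Lemma~\ref{lem:step} and Markov's inequality. A uniformly random time $k<K$ then fails to be calm with probability $O(Ln^{-1/2})=o(1)$. Since $\liminf\nu_n(\mathcal O)>0$, a contradiction follows once $\Prob_k(k\text{ is not calm})$ is bounded below for $\mu_k\in\mathcal O$.

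Suppose that $\mu_k\in\mathcal O$ and that $k$ is calm. Then $H_i\ge h_1/2$ throughout the window, by \eqref{gain}. Hence $\|q_{i+2}-q_i\|=O(n^{-1/4})$, and every $q_i$ in the window is within $o(1)$ of $q_k$ or $y_k$. Uniform continuity on $\{H\ge h_1/2\}$ and \eqref{xi} give, for large $n$,
\[
|v^Tq_{i+1}|\ge\gamma|v^Tq_i|-2|v^T\xi_i|\qquad(k<i<k+L).
\]
Consequently
\begin{equation}\label{escape}
1\ge|v^Tq_{k+L}|\ge\gamma^{L-1}\Big(\tfrac12|v^T(y_k+\xi_k)|-\sum_{i\ge1}2\gamma^{-i}|v^T\xi_{k+i}|\Big).
\end{equation}
By Lemma~\ref{lem:step} and Markov's inequality, if $R$ is a large constant then the sum is at most $R/(4n)$ with $\Prob_{k+1}$-probability at least $\frac12$. Since $\gamma^{L-1}/n\to\infty$, it remains to show that
\begin{equation}\label{kick}
\Prob_k\big(n|v^T(y+\xi)|\ge R\big)\ \text{is bounded below for }\mu_k\in\mathcal O .
\end{equation}
Indeed, when both events occur \eqref{escape} is false, so $k$ is not calm.

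If $n|v^Ty|\ge2R$, then \eqref{kick} follows from Markov's inequality. Otherwise it suffices that $n|v^T\xi|\ge3R$. For $p$ of degree less than $s$, the uniform positivity of the moment matrix gives a constant $c_1>0$ with
\[
\kappa\|p(A)q-v\|\ge\|(A-\lambda^{(n)}I)p(A)q\|\ge c_1\|p(A)q\|\ge c_1\big(1-\|p(A)q-v\|\big).
\]
So $\|Bv\|\ge\dist(v,\cK)\ge c_1/(c_1+\kappa)$. Thus $r^Ty$ and $r^TBv$ are centred jointly Gaussian variables with variances bounded below. Whatever their correlation, their product exceeds $6\kappa R$ in modulus with probability bounded below. As $r^TBr\le2\kappa n$ with probability $1-o(1)$, \eqref{kick} follows.

\medskip\noindent\emph{Step 4: the rate.}
By Steps 2 and 3, $\nu$-almost every $\mu$ satisfies
\[
c(\mu)=\frac{H}{\pi(0)^2}\ge\max_{t\in\Sigma}\frac{\pi(t)^2}{\pi(0)^2}\ge\limsup_n c_s(A_n).
\]
By \eqref{cmu} and the moment bound, $\log c$ is uniformly integrable under the $\nu_n$. Part 3 of Lemma~\ref{lem:step} then shows that
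\[
\frac1K\sum_{k<K}\E\log\frac{F_{k+1}}{F_k}\longrightarrow\int\log c\,d\nu\ge\limsup_n\log c_s(A_n).
\]
This contradicts the choice of $K$.
\end{proof}

Taking $s=1$ shows that the bound of \cite{MMT} is the actual long-run rate of GD--RD.

\begin{corollary}
Let $A$ have extreme eigenvalues $1$ and $\kappa$, let the variance of its eigenvalues be at least $\delta$, and let $g_0$ be nonzero and not an eigenvector. For $n\ge n_0$, GD--RD satisfies \eqref{main} with $c_1(A)=\big(\frac{\kappa-1}{\kappa+1}\big)^2$.
\end{corollary}

\section{Rank-one updates of the identity}\label{sec:rankone}

Throughout this section,
\[
A=I+(\kappa-1)vv^T,\qquad\|v\|=1,\qquad\eps=\frac1{\kappa-1}>0,\qquad w_k=\frac{(v^Tg_k)^2}{\|g_k\|^2},
\]
with $n\ge4$ and $0<w_0<1$. CG solves this problem in two steps. These matrices do not satisfy Assumption~\ref{ass}(ii) uniformly in $n$, but the iteration can be written down explicitly. Let $\phi(w)=w/(1+\eps-w)$.

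\begin{lemma}\label{lem:rankone}
Consider a step of \eqref{scheme} with $w_k>0$, $g_k\in\col(W_k)$ and $v\notin\col(W_k)$. Then
\[
w_{k+1}=\dist(v,\col(W_k))^2,\qquad F_{k+1}/F_k=\phi(w_k)\phi(w_{k+1}).
\]
\end{lemma}

\begin{proof}
Let $\Pi$ project orthogonally onto $\col(W_k)^\perp$, let $w=\|\Pi v\|^2$, and define
\begin{equation}\label{dstep}
d=-g_k+t(v-\Pi v),\qquad t=\frac{v^Tg_k}{1+\eps-w}.
\end{equation}
Then $d\in\col(W_k)$ and $v^Td=-t\eps$, so $Ad=d-tv$. Hence $g_k+Ad=-t\Pi v$ is orthogonal to $\col(W_k)$. It follows that $d=x_{k+1}-x_k$ and $w_{k+1}=w$. Finally, use $\|g_{k+1}\|^2=t^2w$ and $F_k=\|g_k\|^2(1+\eps-w_k)/(1+\eps)$.
\end{proof}

By rotational invariance, adding $r_k$ to a space of dimension $m$ multiplies its squared distance from $v$ by $1-\beta_k$. Here $\beta_k\sim\Beta(\frac12,\frac{n-m-1}2)$ is independent of the past. For $m\le2$ and large $n$,
\begin{equation}\label{beta}
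\E\beta_k=\frac1{n-m},\qquad\E\beta_k^2=O(n^{-2}),\qquad\Prob(\beta_k\le t)\le C\sqrt{nt}.
\end{equation}

\subsection{Gradient descent with a random direction}

\begin{theorem}\label{thm:beta}
Let $X\sim\Beta(\frac{n-2}2,\frac{n-1}2)$. For GD--RD, almost surely,
\[
\lim_{K\to\infty}\frac1K\log\frac{F_K}{F_0}=2\,\E\log\phi(X).
\]
As $\min(\kappa,n)\to\infty$, this limit is $-(1+o(1))(4/\kappa+2/n)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:rankone} gives $w_{k+1}=(1-\beta_k)(1-w_k)$, a recursion of the kind studied in \cite{CL}. Put $a=\frac{n-2}2$. The product of independent $\Beta(a,\frac12)$ and $\Beta(a+\frac12,a)$ variables is $\Beta(a,a+\frac12)$, so the law of $X$ is stationary. Two solutions driven by the same $\beta_k$ approach each other exponentially fast. Hence the stationary solution $\bar w_k$ is a function of the i.i.d.\ sequence, extended to negative times, and is ergodic. Since $\log X$ is integrable, $\log\bar w_k=o(k)$, so $w_k/\bar w_k\to1$. The ergodic theorem gives the limit. For the expansion, write
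\[
-\E\log\phi(X)=\E\log\frac{1-X}X+\E\log\Big(1+\frac\eps{1-X}\Big).
\]
The first term is the increment of the digamma function from $a$ to $a+\frac12$, which is $(1+o(1))/n$. The second is $(2+o(1))\eps$, because $1/(1-X)\to2$ in $L^2$.
\end{proof}

For comparison, SD contracts by $\phi(w_0)\phi(1-w_0)$ at every step, which is the worst case only if $w_0=\frac12$. The random direction improves substantially on the worst case when $n\ll\kappa$, and enforces it when $n\gg\kappa$.

\subsection{Conjugate gradients with a random direction}

For $k\ge1$ let $z_k=1-w_{k-1}-w_k$, and call $(w_{k-1},w_k,z_k)$ the \emph{state}. Let $\Delta$ be the set of positive triples $(u,w,z)$ with sum 1. On $\Delta$, write $Y=1-w$ and $\hY=Y+\eps$, and define
\begin{equation}\label{map}
u'=\frac{z\hY^2}{(\eps+z)^2+uz},\qquad z'=\frac{u\eps^2}{(\eps+z)^2+uz},\qquad\Phi(u,w,z)=(w,u',z').
\end{equation}
The denominator equals $\eps^2+z(Y+2\eps)$, so $u'+z'=Y$ and $\Phi$ maps $\Delta$ to itself.

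\begin{lemma}\label{lem:map}
For CG--RD the state lies in $\Delta$ almost surely. If it is $(u,w,z)$ at time $k$, then at time $k+1$ it is
\begin{equation}\label{chain}
\big(w,\ (1-\beta_k)u',\ z'+\beta_ku'\big).
\end{equation}
Moreover, $J=uwz/(\eps+z)^2$ satisfies $J\circ\Phi=J$.
\end{lemma}

\begin{proof}
The first state lies in $\Delta$ because $z_1=\beta_0(1-w_0)$. Apply \eqref{dstep} to $d=x_k-x_{k-1}$. Since $v^Tg_{k-1}=t\hY$ and $\|g_{k-1}\|^2=t^2\hY^2/u$,
\[
\frac{(v^Td)^2}{\|d\|^2}=\frac{\eps^2}{\hY^2/u-2\hY+Y}=z'.
\]
As $d\perp g_k$, the squared distance from $v$ to $\operatorname{span}\{g_k,d\}$ is $1-w-z'=u'$. Lemma~\ref{lem:rankone} gives \eqref{chain}. The invariance of $J$ follows from \eqref{map} and
\begin{equation}\label{epsz}
\eps+z'=\frac{\eps(\eps+z)\hY}{(\eps+z)^2+uz}.\qedhere
\end{equation}
\end{proof}

Thus $\Phi$, which describes a step without the random direction, is an integrable map of the type in \cite{QRT}. It has no monotone quantity playing the role of $H$. Let $J_k$ be the value of $J$ at time $k$. By \eqref{chain},
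\begin{equation}\label{Jratio}
\frac{J_{k+1}}{J_k}=\frac{(1-\beta_k)(1+\beta_ku'/z')}{(1+\beta_ku'/(\eps+z'))^2},
\end{equation}
and the derivative of this ratio at $\beta_k=0$ is
\[
D=\frac{u'}{z'}-\frac{2u'}{\eps+z'}-1 .
\]
The function $D$ takes both signs, but the next lemma shows that its averages do not.

\begin{lemma}\label{lem:drift}
Let $\nu$ be a finite $\Phi$-invariant measure with compact support in $\Delta$. Then $\int D\,d\nu\ge0$. If equality holds, then $\nu$ is carried by the point $(w_*,w_*,1-2w_*)$, where $w_*$ is the root in $(0,\frac12)$ of
\begin{equation}\label{wstar}
2w^2-3(1+\eps)w+1+\eps=0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\rho=\eps/z$, $\rho'=\eps/z'$ and $\tau=(1+\rho)^{-1}-(1+\rho')^{-1}$. From \eqref{map} and \eqref{epsz},
\begin{equation}\label{ids}
\rho\rho'=1+\frac wJ,\qquad(1+\rho)(1+\rho')=\frac{w\hY}{\eps J},\qquad\frac{zz'}{uu'}=\frac{\eps^2}{\hY^2}.
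\end{equation}
The first two identities imply
\begin{equation}\label{ids2}
\rho+\rho'=\frac{wY}{\eps J}-2,\qquad(\rho'-\rho)\tau=\frac{wY^2}{\eps J\hY}-4,\qquad\tau^2=\frac{Y^2}{\hY^2}-\frac{4\eps J}{w\hY}<\frac{Y^2}{\hY^2}.
\end{equation}
Also $u'/z'=(J/w)(1+\rho')^2$, by the invariance of $J$. Hence $D=(J/w)\rho'(\rho'-\rho)$.

Call a function $S$ \emph{null} if it is a linear combination of
\[
1,\qquad\frac1{J+w},\qquad\frac1{w\hY},\qquad\frac1{\hY^2},
\]
with coefficients that are measurable functions of $J$, bounded on the support of $\nu$. By \eqref{ids}, multiplying these four functions by $\rho'-\rho$ gives
\[
\rho'-\rho,\qquad\frac{z-z'}{\eps J},\qquad\frac\tau{\eps J},\qquad\frac1\eps\Big[\Big(\frac1u+\frac1w\Big)-\Big(\frac1w+\frac1{u'}\Big)\Big].
\]
Each has the form $G-G\circ\Phi$. Since $J$ and $\nu$ are invariant, $\int(\rho'-\rho)S\,d\nu=0$ for every null $S$.

For any function $m$, \eqref{ids2} gives
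\begin{equation}\label{split}
D=\frac J2(\rho'-\rho)S_m+\frac J{2w}(\rho'-\rho)^2(1+m\tau),\qquad
S_m=\frac Y{\eps J}\Big(1-\frac{mY}{\hY}\Big)+\frac{4m-2}w .
\end{equation}
It suffices to choose $m$ so that $S_m$ is null and $|m\tau|<1$. Note that $1/w+1/\hY=(1+\eps)/(w\hY)$.

\emph{Case $J\le\eps/2$.} Take $m=1+a/\hY$ with $a=J+\eps/2\le\eps$. Then
\[
S_m=\frac{\eps-a}{\eps J}+\frac{2+2\eps+4a}{w\hY}-\frac{a\eps}{J\hY^2},\qquad|m\tau|<\frac{(\hY+\eps)(\hY-\eps)}{\hY^2}<1 .
\]

\emph{Case $J>\eps/2$.} Take
\[
m=\frac{w+a}{w+J},\qquad a=\frac{2J(1+\eps+J)-\eps(1+\eps)}{4(1+\eps+J)+\eps}\in(0,J).
\]
Then $0<m<1$, so $|m\tau|<1$. For fixed $J$, the rational function $S_m$ of $w$ is bounded at infinity and has at most simple poles, at $0$, $1+\eps$ and $-J$. In its partial fraction expansion, the coefficients of $1/w$ and $1/\hY$ are
\[
\frac{4a}J-2\qquad\text{and}\qquad-\frac{\eps(1+\eps+a)}{J(1+\eps+J)}.
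\]
These are equal by the choice of $a$, so $S_m$ is null.

Integrating \eqref{split} gives $\int D\,d\nu\ge0$, with equality only if $z=z'$ almost everywhere. In that case $u=u'$, and \eqref{ids} gives $\eps u=z(1+\eps-w)$. In particular $z<\eps$. By invariance the same relation holds at the image $(w,u,z)$, so $\eps w=z(1+\eps-u)$. Subtracting gives $(\eps-z)(u-w)=0$. Hence $u=w$ and $z=1-2w$, which yields \eqref{wstar}.
\end{proof}

Substituting $w=(1+\eps)\phi/(1+\phi)$ in \eqref{wstar} gives $\phi^2+(\kappa+2)\phi=\kappa-1$. The contraction factor at the point in Lemma~\ref{lem:drift} is therefore
\[
c_*(\kappa):=\phi(w_*)^2=\Big(\frac{\sqrt{\kappa^2+8\kappa}-\kappa-2}2\Big)^2=1-\frac8\kappa+O(\kappa^{-2}).
\]

\begin{theorem}\label{thm:mom}
For every $\kappa>1$ and $\eta>0$ there is an $n_0$ such that, for all $n\ge n_0$ and all $w_0\in(0,1)$, CG--RD satisfies
\begin{equation}\label{mom}
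\limsup_{K\to\infty}\frac1K\sum_{k<K}\E\Big|\log\frac{F_{k+1}}{F_k}-\log c_*(\kappa)\Big|\le\eta .
\end{equation}
\end{theorem}

\begin{proof}
Constants may depend on $\kappa$. The first task is to bound the mean of $V_k=J_k^{-1/4}$. Note that $\E V_1<\infty$.

Let $X_k$ be the value of $u'/z'$ at time $k$. By \eqref{map} and \eqref{chain}, $z_k\le X_kw_{k-1}$ and $w_{k+1}\le X_kz_{k+1}$. Suppose that $X_k,X_{k+1},X_{k+2}\le M$, where $M\ge1$. Then
\[
w_{i+1}\le Mz_{i+1}\le M^2w_i\qquad(i=k,\,k+1).
\]
Hence $w_k,w_{k+1}\ge1/(3M^2)$ and $z_{k+1}\ge1/(3M^3)$. Since $J_{k+1}\le(1+M)J_k$ by \eqref{Jratio}, it follows that $J_k\ge j_M$ for a constant $j_M>0$. So if $J_k<j_M$, then $X_i>M$ for some $i\in\{k,k+1,k+2\}$.

Put $R_i=(1+\beta_i/\eps)^{1/2}(1-\beta_i)^{-1/4}\ge1$. By \eqref{Jratio}, $V_{i+1}/V_i\le R_i(1+\beta_iX_i)^{-1/4}$. For fixed $M$ and large $n$,
\[
\E R_i\le1+\frac Cn,\qquad\E\big[R_i(1+M\beta_i)^{-1/4}\big]\le1+\frac Cn-\frac M{5n},
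\]
where $C$ does not depend on $M$. Use the second bound at the first $i$ with $X_i>M$, and the first bound at the other two times. Whether $i$ is that index is known before $\beta_i$ is drawn. Successive conditioning therefore gives, when $J_k<j_M$,
\[
\E_kV_{k+3}\le\Big(1+\frac Cn\Big)^2\Big(1+\frac Cn-\frac M{5n}\Big)V_k\le\Big(1-\frac1n\Big)V_k,
\]
provided that $M$ is a large constant. Also $\E_kV_{k+1}\le(1+C/n)V_k$ always. Hence $\E_kV_{k+3}\le(1-1/n)V_k+C'/n$ in all cases, and $\limsup_k\E V_k\le C_0$, uniformly in large $n$ and in $w_0$.

Now suppose that \eqref{mom} fails along a sequence $n\to\infty$. Choose $K\ge n^2$ such that the average in \eqref{mom} exceeds $\eta$ and $\int J^{-1/4}d\nu_n\le C_0+1$, where $\nu_n$ is the law of the state at a uniform time in $\{1,\dots,K\}$. The sets $\{J\ge j\}$, $j>0$, are compact in $\Delta$. So a subsequence of $\nu_n$ converges to a probability measure $\nu$ on $\Delta$, which is $\Phi$-invariant by \eqref{beta} and \eqref{chain}.

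Let $\chi$ be smooth, nondecreasing and constant near $-\infty$. Then $\chi(\log J)$ extends smoothly to the closed triangle, so \eqref{beta} and \eqref{chain} give, uniformly in the state,
\[
(n-2)\,\E_k[\chi(\log J_{k+1})-\chi(\log J_k)]=\chi'(\log J_k)D+O(1/n).
\]
Averaging over $k$ and passing to the limit gives $\int\chi'(\log J)D\,d\nu=0$. The measure $\chi'(\log J)\nu$ is invariant and has compact support, so Lemma~\ref{lem:drift} applies. As $\chi$ is arbitrary, $\nu$ is the point mass at $(w_*,w_*,1-2w_*)$.

Finally, $u,w\ge\eps^2J$, so $\log(\phi(u)\phi(w))$ is uniformly integrable under the $\nu_n$. By Lemma~\ref{lem:rankone}, the chosen averages tend to zero, which is a contradiction.
\end{proof}

\begin{remark}
The limiting state is a CG orbit with constant coefficients. Crowder and Wolfe \cite{CW} constructed such an orbit in three dimensions by a special choice of initial direction. Theorem~\ref{thm:mom} shows that the random direction makes an orbit of this kind attract every starting point with $0<w_0<1$. For $\kappa=100$ one has $c_*\approx0.925$, against $0.961$ for the worst case of SD and $0.669$ for the asymptotic factor in the Chebyshev bound for CG.
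\end{remark}

The last result involves no limit in $k$ or $n$.

\begin{theorem}\label{thm:finite}
There is an absolute constant $c>0$ with the following property. Let $\kappa\ge2$ and $w_0\in[\frac13,\frac23]$, and let $K\le c\min(n,\kappa^2/n)$. Then CG--RD satisfies $F_K\ge F_0/2$ with probability at least $0.9$.
\end{theorem}

\begin{proof}
All constants here are absolute. Assume that $K\ge1$, so that $n\ge1/c$ is large. Let $\theta=1/n+n\eps^2$. Then $2\eps\le\theta$ and $K\theta\le5c$.

Put $S_k=z_1+\dots+z_k$ and $G_k=\{S_k\le\frac1{12}\}$. Since $w_i=1-w_{i-1}-z_i$, each $w_i$ is within $S_i$ of $w_0$ or $1-w_0$. So $w_0,\dots,w_k\in[\frac14,\frac34]$ on $G_k$. On that event, for $k\ge1$, \eqref{map} and \eqref{chain} give
\[
z_{k+1}\ge\max\Big\{\frac{\beta_k}4,\ \frac{\eps^2}{12(\eps^2+z_k)}\Big\}.
\]
They also give $z_{k+2}\le\beta_{k+1}+\eps^2/z_{k+1}$ in all cases. By \eqref{beta}, $\E\min\{4\eps^2/\beta_k,t\}\le C\eps\sqrt{nt}$. Hence, on $G_k$,
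\[
\E_kz_{k+2}\le C/n+C\eps\sqrt{n(\eps^2+z_k)}\le C'\theta+z_k/2 .
\]

Choose $c_0$ so that $\Omega=\{\beta_0\ge c_0/n\}$ has probability at least $0.95$, and let $e_k=\E[z_k\mathbf 1_{\Omega\cap G_{k-1}}]$. Since $z_1=\beta_0(1-w_0)$, both $e_1$ and $e_2$ are $O(\theta)$. The last display gives $e_{k+2}\le C'\theta+e_k/2$, so $e_k=O(\theta)$ for all $k$. By Markov's inequality,
\[
\Prob\big(\Omega\cap\{S_K>0.01\}\big)\le100\sum_{k\le K}e_k\le0.05
\]
if $c$ is small. When $S_K\le0.01$, Lemma~\ref{lem:rankone} gives
\[
\frac{F_K}{F_0}=\prod_{k=1}^K\frac{w_{k-1}w_k}{(w_{k-1}+z_k+\eps)(w_k+z_k+\eps)}\ge e^{-8(S_K+K\eps)}\ge\frac12 .\qedhere
\]
\end{proof}

Taking $n=\lceil\kappa\rceil$ shows that CG--RD can need order $\kappa$ iterations to halve the error on a problem that CG solves in two. The $O(\kappa)$ guarantee of \cite{MMT} for this method is therefore of the right order.

\section{Conclusion}\label{sec:conc}

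This work identifies the rates at which several exact subspace methods converge when a Gaussian direction is added at every iteration. For fixed $\kappa$, the direction gains only $O(1/n)$ in a single step, but its accumulated effect decides which orbit the method follows. It drives Forsythe's methods to their worst-case rate, and on rank-one updates of the identity it turns the finite termination of CG into a rate of about $1-8/\kappa$.

The results have limits. Theorems~\ref{thm:main} and~\ref{thm:mom} keep $\kappa$ fixed as $n$ grows, and they give no explicit $n_0$. They do not conflict with the gains reported in \cite{MMT}, which were observed over finitely many iterations, on a matrix with $\kappa\gg n$, and with relaxation in the case of GD--RD. The rate of CG--RD on a general spectrum, and the rates under relaxation, remain open.

\begin{thebibliography}{99}
\bibitem{MMT} L. MacDonald, R. Murray and R. Tappenden. A flexible algorithmic framework for strictly convex quadratic minimization. arXiv:2505.04047, 2025.
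\bibitem{Akaike} H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. \emph{Ann. Inst. Statist. Math.}, 11:1--16, 1959.
\bibitem{NSZ} J. Nocedal, A. Sartenaer and C. Zhu. On the behavior of the gradient norm in the steepest descent method. \emph{Comput. Optim. Appl.}, 22:5--35, 2002.
\bibitem{Forsythe} G. E. Forsythe. On the asymptotic directions of the $s$-dimensional optimum gradient method. \emph{Numer. Math.}, 11:57--76, 1968.
\bibitem{PWZ} L. Pronzato, H. P. Wynn and A. Zhigljavsky. A dynamical-system analysis of the optimum $s$-gradient algorithm. In \emph{Optimal Design and Related Areas in Optimization and Statistics}. Springer, 2009.
\bibitem{FLT} V. Faber, J. Liesen and P. Tich\'y. On the Forsythe conjecture. arXiv:2209.14579, 2022.
\bibitem{CST} M. J. Colbrook, G. Stepaniants and A. Townsend. A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics. arXiv:2609.04659, 2026.
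\bibitem{CW} H. Crowder and P. Wolfe. Linear convergence of the conjugate gradient method. \emph{IBM J. Res. Develop.}, 16:431--433, 1972.
\bibitem{Powell} M. J. D. Powell. Some convergence properties of the conjugate gradient method. \emph{Math. Program.}, 11:42--49, 1976.
\bibitem{KL} A. V. Knyazev and I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. \emph{SIAM J. Matrix Anal. Appl.}, 29:1267--1280, 2007.
\bibitem{KDG} I. Kuruzov, I. Dorofeev and A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.
\bibitem{SMG} S. U. Stich, C. L. M\"uller and B. G\"artner. Optimization of convex functions with random pursuit. \emph{SIAM J. Optim.}, 23:1284--1309, 2013.
\bibitem{CD} Y. Carmon and J. C. Duchi. First-order methods for nonconvex quadratic minimization. arXiv:2003.04546, 2020.
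\bibitem{Kurtz} T. G. Kurtz. Averaging for martingale problems and stochastic approximation. In \emph{Applied Stochastic Analysis}. Springer, 1992.
\bibitem{Greenbaum} A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. \emph{Numer. Math.}, 33:181--193, 1979.
\bibitem{CL} J.-F. Chamayou and G. Letac. Explicit stationary distributions for compositions of random functions and products of random matrices. \emph{J. Theoret. Probab.}, 4:3--36, 1991.
\bibitem{QRT} G. R. W. Quispel, J. A. G. Roberts and C. J. Thompson. Integrable mappings and soliton equations. \emph{Phys. Lett. A}, 126:419--421, 1988.
\end{thebibliography}

\end{document}
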